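# Lower Bounds for Randomized Scaling Algorithms in Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The affine and projective scaling algorithms, and most of their descendants, use the constraints of a linear program in one way. They choose a metric and compute the gradient of a linear function on the flat of feasible solutions. We call this operation, which is one linear system, a query. This paper proves lower bounds on the number of queries made by any algorithm that has no other access to the constraints. The algorithm may be randomized, receives exact real answers, and may compute without limit between queries.

The first result concerns programs in Karmarkar's canonical form with $n$ variables. We construct one random program on which every such algorithm needs at least a constant times $n^{1/6}(\log n)^{-1/3}$ queries to halve the optimality gap of the center. This holds for arbitrary positive definite metrics, so no choice of barrier, weights, step sizes or power series order gives a polylogarithmic bound in this model. The second result concerns diagonal metrics. It shows that a constant times $n$ queries are needed to find an optimal solution, which is best possible.

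Both proofs rest on a description of what an adaptive sequence of linear systems reveals about a random matrix.

## 1. Introduction

Karmarkar's projective scaling algorithm [K] reduces the optimality gap of a linear program by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ steps. Renegar [R] obtained $O(\sqrt n\log(n/\varepsilon))$ steps by following the central trajectory. In practice such methods take a few dozen steps, and it is natural to ask whether some better method always takes a number of steps polylogarithmic in $n/\varepsilon$.

Bayer and Lagarias [BL] studied the vector fields behind these algorithms. They presented Karmarkar's observation that the affine scaling field is a steepest descent field for a Riemannian metric. They gave the formula for a general metric, and showed that the projective scaling field is a radial projection of an affine scaling field. They proposed to use this structure, in particular the power series of the trajectories, to design faster algorithms.

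We ask how far this approach can go. We let an algorithm evaluate the steepest descent direction of *any* linear function in *any* metric, and combine the results as it pleases. We show that the number of evaluations must still grow like a power of $n$. The hard programs are drawn from explicit distributions that do not depend on the algorithm, so the bounds apply to randomized algorithms as well. Randomization matters here: the method of Lee and Sidford [LS], which solves about $\sqrt{\text{rank}}$ linear systems up to logarithmic factors, computes its weights from random right-hand sides.

Earlier lower bounds are of two kinds. The first kind treats a given method, or methods confined to a neighborhood of a central path.

- Megiddo and Shub [MS] found affine scaling trajectories that pass near all vertices of a Klee–Minty cube.
- Powell [P] showed that Karmarkar's algorithm can take order $n$ steps.
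- Todd and Ye [TY] proved a bound of order $n^{1/3}$ for a class of long-step primal-dual methods.
- Badly curved central paths were constructed in [DNT], [ABGJ] and [AGV].

The second kind, in the tradition of Nemirovski and Yudin [NY], allows an arbitrary algorithm but gives it only matrix-vector products; see [SER], [BHSW], [DEM], and for linear programs [DK]. In that model a single linear system is already expensive. We know of no earlier lower bound for arbitrary randomized algorithms that may solve linear systems at unit cost.

Several ingredients are borrowed. Our first construction is a form of pointer chasing [NW]. Hiding a small perturbation in Gaussian noise, and changing measure once per query, is an idea used in [SER]. Our second construction uses the recovery of sparse vectors by linear programming [CT]. Lemma 3.1 is a conditional form of the Kac–Rice formula [AW].

Section 2 defines the model, states the theorems and outlines the proofs. Section 3 contains the tools common to both. Sections 4 and 5 prove the first theorem. Section 6 proves the second and is independent of Sections 4 and 5.

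## 2. Summary of results

### A. Main results

We write $\mathbf e=(1,\dots,1)^T$, $e_j$ for the coordinate vectors, and $\pi_R$ for orthogonal projection onto a subspace $R$. The Euclidean, $\ell_1$ and operator norms are $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$. A *canonical form* linear program is:

$$\text{minimize }\langle c,x\rangle \tag{2.1a}$$

subject to

$$Ax=0,\qquad \langle \mathbf e,x\rangle=n,\qquad x\ge 0, \tag{2.1b}$$

with side condition

$$A\mathbf e=0. \tag{2.1c}$$

Its feasible solutions are the nonnegative points of the flat $\mathbf e+V$, where $V=\{v: Av=0,\ \langle\mathbf e,v\rangle=0\}$. Every subspace $V$ of $\mathbf e^\perp$ occurs in this way. If $z^*$ is the optimal value, an *$\varepsilon$-solution* is a feasible $x$ with

$$\langle c,x\rangle-z^*\le\varepsilon\,(\langle c,\mathbf e\rangle-z^*).$$

A *query* consists of a symmetric positive definite matrix $G$ and a vector $f$. Its answer is the gradient of $\langle f,\cdot\rangle$ on the flat in the metric $G$, namely

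$$v(G,f)=\arg\min_{v\in V}\ \tfrac12\langle v,Gv\rangle-\langle f,v\rangle . \tag{2.2}$$

This is formula (5.7) of [BL]. We call it a *scaling query* if $G$ is diagonal. An *algorithm* is given $n$, $c$, $\dim V$ and a source of randomness. Each query, and the final output, is an arbitrary measurable function of these and of the earlier answers.

The usual search directions are obtained from scaling queries. Let $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$.

- The affine scaling direction is $-v(X^{-2},c)$.
- Karmarkar's direction is the radial projection of the steepest descent direction on $V+\mathbb R\mathbf e$. The two answers $v(X^{-2},c)$ and $v(X^{-2},X^{-2}\mathbf e)$ determine it.
- The Newton system $S\,\Delta x+X\,\Delta s=r$, with $\Delta x\in V$ and $\Delta s\in V^\perp$, is the query $(X^{-1}S,X^{-1}r)$.
- Each corrector step, and each further Taylor coefficient of an affine scaling trajectory, costs one more query.

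**Theorem 2.1.** *There is a constant $c_1>0$ such that for every large $n$ there is a probability distribution on canonical form programs in $n$ variables with the following property. Any randomized algorithm making at most*

$$c_1\,n^{1/6}(\log n)^{-1/3}$$

*queries outputs a $\frac12$-solution with probability at most $\frac1{10}$. The objective function is $x_1$, and with probability tending to $1$ its optimal value is $0$.*

**Theorem 2.2.** *There is a constant $c_2>0$ such that for every large $n$ there is a probability distribution on canonical form programs in $n$ variables with the following property. Any randomized algorithm making at most $c_2n$ queries, all of them scaling queries, outputs a $2^{-n^4}$-solution with probability at most $\frac1{10}$.*

The $n$ scaling queries $(I,e_j)$ determine $V$. Hence the randomized complexity of finding an optimal solution by scaling queries is $\Theta(n)$. For halving the gap, path following uses $O(\sqrt n\log n)$ queries. We do not close the gap between the exponents $1/6$ and $1/2$.

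The theorems concern real data, and they count linear systems with one right-hand side each. They do not bound arithmetic operations or matrix factorizations. For example, the algorithm of [JKZ] forms $O(\log(n/\varepsilon))$ complete projection matrices and reads their entries, so it lies outside the model.

### B. Outline of the proofs

A product with a Gaussian matrix reveals the matrix along a vector chosen by the algorithm, and the rest of the matrix stays Gaussian. A linear system is different, because the revealed directions depend on the matrix itself. In Section 3 we show that the conditional law still lives on an affine subspace. Its density is multiplied by one polynomial per query, and that polynomial has degree at most two in any single column.

In Section 4 we build a program from $T$ Gaussian matrices, each having one unusually large entry. The row of the large entry in one matrix is the column of the large entry in the next. Every $\frac12$-solution displays the end of this path.

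In Section 5 we show that a query uncovers essentially one step of the path. To follow a step one must pick out the large entry of a noisy column. The solution of a linear system, however, lies in the span of two fixed vectors and one *linear* function of that column, and a linear function cannot separate the entry from the noise.

In Section 6 the objective function conceals a sparse vector whose entries decrease very rapidly. We show that a scaling query exposes only a bounded number of these entries on average.

## 3. What a linear system reveals

### A. The fiber of a record

In both constructions the hidden data $M$ range over a Euclidean space, and a query amounts to solving

$$Dy+B(M)\zeta=f, \tag{3.1a}$$

$$B(M)^Ty=0 . \tag{3.1b}$$

Here $D$ is positive definite, and $B(M)$ is affine in $M$ and almost surely has full column rank. The matrix $K(M)$ of this system is affine in $M$, and

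$$\det K=\pm\det D\cdot\det(B^TD^{-1}B).$$

Our distributions do not depend on the algorithm, so we may fix its random choices and regard it as deterministic. The *record* of $k$ queries is the list of solutions $(\zeta^1,y^1),\dots,(\zeta^k,y^k)$. It determines all that the algorithm has learned from them. For a given record the equations (3.1) are affine in $M$. We call their solution set the *fiber* of the record.

**Lemma 3.1.** *Let $K$ be an affine map from a Euclidean affine space $\mathcal A$ to square matrices, with $\det K\not\equiv0$. Fix a vector $f$ and put $\mathcal A_z=\{M:K(M)z=f\}$. There are a measure $\nu$ and nonzero polynomials $g_z$ on $\mathcal A_z$, each dividing the restriction of $\det K$, such that*

$$\int_{\mathcal A}F\,dM=\int\!\!\int_{\mathcal A_z}F\,|g_z|\,dM\,d\nu(z) \tag{3.2}$$

*for all measurable $F\ge0$.*

*Proof.* Put $z(M)=K(M)^{-1}f$ where $K$ is invertible. Let $K'$ be the linear part of $K$, and set $\Lambda_z(\Delta)=K'(\Delta)z$. Then

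$$dz_M=-K(M)^{-1}\Lambda_{z(M)} .$$

Let $r$ be the largest rank of this differential, and $\Omega$ the open set where it is attained. The complement of $\Omega$ lies in a proper algebraic set. The rank depends only on $z$. Thus if $M\in\Omega$ and $z=z(M)$, every point of $\mathcal A_z$ with $\det K\ne0$ is in $\Omega$.

Let $U'$ be the image of $\Lambda_z$. By the constant rank theorem, the image $U=K(M)^{-1}U'$ of the differential is the same at all points $M'$ of $\mathcal A_z$ near $M$. The condition $K(M')U\subseteq U'$ is affine in $M'$, so it holds on all of $\mathcal A_z$. Hence $K$ is block triangular along $\mathcal A_z$ in fixed bases. The determinant $g_z$ of $K:U\to U'$, taken in orthonormal bases, therefore divides $\det K$.

The $r$-dimensional Jacobian of $z(\cdot)$ at $M$ is $J(z)/|g_z(M)|$, where $J(z)$ is that of $\Lambda_z$. The coarea formula, applied in countably many constant rank charts, gives (3.2). The measure $\nu$ is $1/J$ times $r$-dimensional Hausdorff measure on $z(\Omega)$. ■

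Apply the lemma to each query in turn, taking for $\mathcal A$ the fiber of the preceding record. This gives the following.

**Corollary 3.2.** *Let $\omega$ be an auxiliary random variable, and suppose $(\omega,M)$ has density $p(\omega,M)$ with respect to $\mu(d\omega)\,dM$. Given the record of $k$ queries, $(\omega,M)$ has density proportional to*

$$p(\omega,M)\,|g_1(M)\cdots g_k(M)|$$

*with respect to the product of $\mu$ and Lebesgue measure on the fiber. The polynomial $g_s$ depends only on the record, and on the fiber it divides the determinant of the $s$-th system.*

### B. Tilted Gaussian measures

A random vector $z$ in a Euclidean space $E$ is *Gaussian with tilt of order $T$* if its density with respect to standard Gaussian measure is proportional to a function $g$ that is a product of at most $T$ positive polynomials of degree at most two. The following estimates are proved in Appendix A.

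**Lemma 3.3.** *Let $z$ be such a vector, with $T\ge1$. Let $u_1,\dots,u_b\in E$ satisfy $\sum_j u_ju_j^T=\beta^2I$ with $0\le\beta\le\delta$.*

(i) *We have*

$$\sum_{j=1}^b\mathbb E\left(1-\frac{\sqrt{g(z+u_j)\,g(z-u_j)}}{g(z)}\right)_+\le 3T\delta^2 .$$

(ii) *Let $N:E\to\mathbb R^b$ be linear, and let $R\subseteq\mathbb R^b$ be a subspace of dimension at most $T$. Then for either sign,*

$$\sum_{j=1}^b\mathbb E\,\big|\pi_{R+\mathbb R N(z\pm u_j)}\,e_j\big|^2\le143T+4\delta^2+b\,e^{-T}.$$

## 4. A linear program that hides a path

For a large integer $T$ put

$$\lambda=4\sqrt{\log T},\qquad \delta=16T\lambda,\qquad b=\lceil100\,T\delta^4\rceil . \tag{4.1}$$

Let $M=(M_1,\dots,M_T)$ be $b\times b$ matrices. The variables are $\zeta=(\alpha,a_1,\dots,a_T)$, with $\alpha\in\mathbb R$ and $a_t\in\mathbb R^b$, and we set $a_0=\alpha e_1$. The program is:

$$\text{minimize } 1-\alpha \tag{4.2a}$$

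subject to, for $1\le t\le T$ and $1\le j\le b$,

$$1\pm\alpha\ge0, \tag{4.2b}$$

$$1+\lambda^{-1}(\delta a_t\pm M_ta_{t-1})_j\ge0, \tag{4.2c}$$

$$1+b\,a_{t,j}\ge0, \tag{4.2d}$$

$$1-\langle\mathbf e,a_t\rangle\ge0\qquad(\text{listed } b+32T\text{ times for each } t). \tag{4.2e}$$

There are $2+T(4b+32T)=\Theta(T^6\log^2T)$ inequalities. Given $n$, take the largest $T$ for which this number is at most $n$, and add copies of $1\ge0$ to reach $n$. Then

$$T=\Theta\big(n^{1/6}(\log n)^{-1/3}\big). \tag{4.3}$$

Write the vector of left-hand sides as $x=\mathbf e+B(M)\zeta$, with $x_1=1-\alpha$. Since $2\delta/\lambda=32T$, the rows of $B(M)$ sum to zero. So in the variables $x$ this is a canonical form program with objective $x_1$, and $V$ is the range of $B(M)$. By (4.2b) and (4.2d), $B(M)$ has full column rank for every $M$. The query $(G,f)$ is the system (3.1) with $D=G^{-1}$ and right-hand side $G^{-1}f$. Its answer is $B\zeta$.

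We now choose $M$ at random. Put $i_0=1$. Take uniform indices $i_1,\dots,i_T\in\{1,\dots,b\}$, uniform signs $\sigma_t$, and matrices $\Gamma_t$ with standard Gaussian entries, all independent. Set

$$M_t=\Gamma_t+\delta\sigma_t\,e_{i_t}e_{i_{t-1}}^T . \tag{4.4}$$

**Lemma 4.1.** *With probability tending to $1$, the optimal value of (4.2) is $0$, and in every $\frac12$-solution $i_T$ is among the indices of the $12$ largest coordinates of $a_T$, however ties are broken.*

*Proof.* Suppose that for each $t$ all entries in row $i_t$ and column $i_{t-1}$ of $\Gamma_t$ have absolute value at most $\lambda$. This fails with probability at most $2bTe^{-\lambda^2/2}=2bT^{-7}$, which tends to $0$. Under this assumption the point $\alpha=1$, $a_t=e_{i_t}$ is feasible, so the optimal value is $0$.

For any feasible point, (4.2b), (4.2d) and (4.2e) give $|a_t|_1\le3$ for all $t\ge0$. Then (4.2c) with $j=i_t$ gives

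$$\delta a_{t,i_t}+\lambda\ \ge\ \sigma_t(M_ta_{t-1})_{i_t}\ \ge\ \delta a_{t-1,i_{t-1}}-3\lambda .$$

Summing over $t$, we get $a_{T,i_T}\ge\alpha-4T\lambda/\delta=\alpha-\frac14$. In a $\frac12$-solution this is at least $\frac14$, and at most $12$ coordinates of $a_T$ can be so large. ■

## 5. A query uncovers one step of the path

Fix a deterministic algorithm making $T-1$ queries. Write

$$B(M)=B_0+\sum_t P_tM_tQ_t ,$$

where $B_0,P_t,Q_t$ are fixed matrices and $Q_t\zeta=a_{t-1}$. The first $k$ queries determine two subspaces of $\mathbb R^b$ for each $t$:

$$R_t^k=\operatorname{span}\{Q_t\zeta^s:s\le k\},\qquad Y_t^k=\operatorname{span}\{P_t^Ty^s:s\le k\}.$$

If $u\perp Y_t^k$ and $w\perp R_t^k$, then adding $uw^T$ to $M_t$ does not change the record of these queries.

Let $\mathbb E_t$ denote expectation when (4.4) is used for the first $t$ matrices and $M_s=\Gamma_s$ for $s>t$. The true distribution corresponds to $t=T$. For $0\le t<T$ define

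$$\ell_t=\big|\pi_{R_{t+1}^t}e_{i_t}\big|^2,\qquad \Phi_t=\mathbb E_t\,e^{-\delta^2\ell_t/2}. \tag{5.1}$$

Thus $\ell_t$ measures how much of the next column on the path has been exposed by $t$ queries. We have $\Phi_0=1$, and we show that $\Phi_t$ decreases slowly.

### A. The unexposed part of a column

Fix $1\le t\le T$ and work under $\mathbb E_{t-1}$. Condition on the first $t-1$ indices and signs, and on the record of the first $t-1$ queries. Write $i=i_{t-1}$, $R=R_t^{t-1}$ and $Y=Y_t^{t-1}$. Choose a unit vector $w\perp R$ with $\langle w,e_i\rangle^2=1-\ell_{t-1}$, and decompose

$$M_t=M_t^0+zw^T,\qquad z=\pi_{Y^\perp}M_tw .$$

Condition also on $M_t^0$ and on all $M_s$ with $s\ne t$. Only $z\in Y^\perp$ remains random, and we write $M(z)$ for the corresponding data. Every $M(z)$ lies in the fiber of the record.

The matrix of any fixed query has the form

$$K(M(z))=K_0+\tilde z\tilde w^T+\tilde w\tilde z^T, \tag{5.2}$$

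where, in the coordinates $(\zeta,y)$, we have $\tilde w=(Q_t^Tw,0)$ and $\tilde z=(0,P_tz)$. This is a perturbation of rank at most two that is linear in $z$. Its determinant therefore has degree at most two in $z$, and it never vanishes. By Corollary 3.2, *$z$ is Gaussian with tilt of order $T$.* Let $g$ be the tilt, and put

$$u_j=\delta\langle w,e_i\rangle\,\pi_{Y^\perp}e_j .$$

These vectors satisfy the hypothesis of Lemma 3.3 in $E=Y^\perp$, and

$$\delta^2-|u_j|^2\le\delta^2\big(\ell_{t-1}+|\pi_Ye_j|^2\big). \tag{5.3}$$

### B. Adding one step

**Lemma 5.1.** *Let $F_1,\dots,F_b$ be measurable functions of $M$ with values in $[0,1]$. Then*

$$\mathbb E_t\,F_{i_t}(M)\ \ge\ \Phi_{t-1}-\frac{4T\delta^2}b-\frac1b\sum_{j=1}^b\sum_{\pm}\mathbb E_{t-1}\big[1-F_j(M(z\pm u_j))\big]. \tag{5.4}$$

*Proof.* The formula for the density of a shifted Gaussian gives

$$\mathbb E_tF_{i_t}=\frac1{2b}\sum_{j}\sum_{\sigma=\pm1}\mathbb E_{t-1}\Big[e^{\sigma\delta(M_t)_{ji}-\delta^2/2}F_j\Big].$$

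Condition as in part A, and abbreviate $F_j(M(z))$ to $F_j(z)$. We have $\delta(M_t)_{ji}=r_j+\langle z,u_j\rangle$, where $r_j$ is fixed by the conditioning. Let $\varphi$ be the standard Gaussian density on $Y^\perp$. After the substitution $z\mapsto z+\sigma u_j$, the conditional expectation of the $(j,\sigma)$ term is

$$e^{\sigma r_j}\,e^{-(\delta^2-|u_j|^2)/2}\ \frac{\int g(z+\sigma u_j)F_j(z+\sigma u_j)\varphi(z)\,dz}{\int g\varphi\,dz}.$$

Average over $\sigma$, and apply the inequality of arithmetic and geometric means under the integral. The factors $e^{\pm r_j}$ cancel. By (5.3) the average is at least

$$e^{-\delta^2\ell_{t-1}/2}\;e^{-\delta^2|\pi_Ye_j|^2/2}\;\mathbb E_z\!\left[\min\!\Big(1,\tfrac{\sqrt{g(z+u_j)g(z-u_j)}}{g(z)}\Big)F_j(z+u_j)F_j(z-u_j)\right],$$

where $\mathbb E_z$ refers to the tilted law.

All five factors lie in $[0,1]$. Their product is thus at least the first factor minus the amounts by which the other four fall short of $1$. Summed over $j$, the shortfall of the second factor is at most $\delta^2\dim Y/2\le T\delta^2/2$. That of the third has expectation at most $3T\delta^2$, by Lemma 3.3(i). Averaging over $j$ and over the conditioning gives (5.4). ■

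**Lemma 5.2.** *For $1\le t<T$ we have $\Phi_t\ge\Phi_{t-1}-5\delta^4/b-\delta^2e^{-T}$.*

*Proof.* Condition as in part A. The $t$-th query is the same for all $z$. Let $\tilde f$ be the right-hand side of its system. By (5.2) its solution is a linear combination of

$$K_0^{-1}\tilde f,\qquad K_0^{-1}\tilde w,\qquad K_0^{-1}\tilde z .$$

Only the last of these depends on $z$, and it does so linearly. Hence there are a subspace $R'$ of dimension at most $t+1\le T$ and a linear map $N$, both independent of $z$, with

$$R_{t+1}^t\subseteq R'+\mathbb R\,Nz .$$

Apply Lemma 5.1 with $F_j=\exp\big(-\frac12\delta^2|\pi_{R_{t+1}^t}e_j|^2\big)$. The left side of (5.4) is then $\Phi_t$. By Lemma 3.3(ii) and the inequality $1-e^{-x}\le x$, the double sum in (5.4) is at most $\delta^2(143T+4\delta^2+be^{-T})$. Since $147T\le\delta^2$, the lemma follows. ■

*Proof of Theorem 2.1.* Lemma 5.2 and (4.1) give $\Phi_{T-1}\ge0.95-o(1)$.

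Read $a_T$ from the coordinates (4.2d) of the output, and let $J$ be the set of indices of its $12$ largest entries. Apply Lemma 5.1 with $t=T$ and with $F_j$ the indicator of $j\notin J$. The set $J$ depends only on the record, so it does not vary with $z$. The double sum in (5.4) is therefore $24$, and

$$\Pr(i_T\notin J)\ge\Phi_{T-1}-\frac{4T\delta^2+24}{b}\ge0.95-o(1).$$

By Lemma 4.1 the algorithm succeeds with probability at most $0.05+o(1)$. The error term does not depend on the algorithm. Now use (4.3). ■

## 6. Finding an optimal solution

### A. The random program

Let $m=\lfloor n/2\rfloor$ and $d=\lfloor m/2\rfloor$, and let $H$ be an $m\times d$ matrix with independent standard Gaussian entries. The program is:

$$\text{minimize } -\langle h,y\rangle \tag{6.1a}$$

subject to

$$H^Ty=0, \tag{6.1b}$$

$$1\pm y_j\ge0\qquad(1\le j\le m). \tag{6.1c}$$

It is in canonical form in the variables $x=(\mathbf e+y,\mathbf e-y)$, with one constant coordinate added if $n$ is odd. The algorithm is given $h$. A scaling query minimizes $\frac12\langle y,Dy\rangle-\langle f,y\rangle$ subject to (6.1b), with $D$ positive diagonal. This is the system (3.1) with $B=H$.

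We use Kashin's theorem ([Ka]; see [Pi], Chapter 6). It gives an absolute constant $\kappa>0$ such that, with probability tending to $1$,

$$|u|_1\ge\kappa\sqrt m\,|u|\quad\text{for all }u\text{ in the range of }H. \tag{6.2}$$

Put $L=\lfloor\min(\kappa^2/4,1/8)\,m\rfloor$ and $\gamma=2^{-m^3}$. Take indices $j_t$ uniform in $\{1,\dots,m\}$, numbers $\theta_t$ uniform in $[-1,1]$, and a vector $\xi$ uniform in $[-1,1]^m$, independent of each other and of $H$. Define

$$p=\sum_{t=1}^L\gamma^t\theta_te_{j_t},\qquad h=He_1+p+\gamma^{L+1}\xi . \tag{6.3}$$

The last term serves only to give $(H,h)$ a density. Write $S_s=\{j_1,\dots,j_s\}$, and write $y_S$ for the restriction of a vector $y$ to the coordinates in $S$.

**Lemma 6.1.** *If (6.2) holds, every $2^{-n^4}$-solution of (6.1) satisfies $|p_j|-p_jy_j\le3m\gamma^{L+1}$ for all $j$.*

*Proof.* For $u$ in the range of $H$ we have $|u_{S_L}|_1\le\sqrt L\,|u|\le\frac12|u|_1$. Hence $|p+u|_1\ge|p|_1$. By duality, the maximum of $\langle p,y\rangle$ over feasible $y$ is $|p|_1$.

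For feasible $y$, the numbers $\langle h,y\rangle$ and $\langle p,y\rangle$ differ by at most $m\gamma^{L+1}$. The gap at the center is at most $1$, and $2^{-n^4}\le\gamma^{L+1}$. So the sum of the nonnegative terms $|p_j|-p_jy_j$ is at most $3m\gamma^{L+1}$. ■

Call an $m\times d$ matrix $H$ *regular* if $\|H\|\le2m$ and every $d\times d$ submatrix $H_I$ satisfies $\|H_I^{-1}\|\le2\cdot3^m$. Let $\mathcal E$ be the event that both bounds hold without the factor $2$, and that $|\theta_t|\le1-m^{-2}$ for all $t$.

Then $\Pr(\mathcal E)\to1$. Only the bound on inverses needs comment. The norm of each row of $H_I^{-1}$ is the reciprocal of the absolute value of a standard Gaussian. So $\|H_I^{-1}\|>3^m$ has probability at most $d^{3/2}3^{-m}$, and there are at most $2^m$ sets $I$.

**Lemma 6.2.** *Let $H$ be regular, let $W$ be positive diagonal, and let $m$ be large.*

(i) $\|(H^TWH)^{-1}H^TW\|\le2\cdot3^m$.

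(ii) *If $\Delta$ is real, of rank one and of norm one, then $\det\big((H+\tau\Delta)^TW(H+\tau\Delta)\big)\ne0$ for all complex $\tau$ with $|\tau|\le4^{-m}$.*

(iii) *A unit vector in $\ker H^T$ has at least $m/2$ coordinates of absolute value at least $4^{-m}$.*

*Proof.* By Cramer's rule and the Cauchy–Binet formula, $(H^TWH)^{-1}H^TWf$ is a convex combination of the vectors $H_I^{-1}f_I$; see [BT]. This gives (i).

The determinant in (ii) is a positive combination of numbers $(1+\tau\kappa_I)^2$ with $|\kappa_I|\le2\cdot3^m$. Each of these has positive real part.

For (iii), let $I$ index the $d$ coordinates of $y$ that are largest in absolute value. Then $|y_I|\le4m3^m|y_{I^c}|$. So the next largest coordinate has absolute value at least $4^{-m}$. ■

### B. The depth reached by an algorithm

After $k$ queries let $Z_k$ be the span of $\zeta^1,\dots,\zeta^k$, and $Y_k$ the span of $y^1,\dots,y^k$. Put $s_0=0$. Let $s_k$ be the least $s$ with $s_{k-1}\le s<L$ such that

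$$\operatorname{dist}(e_1,Z_k)\ge\gamma^s, \tag{6.4a}$$

$$|y_{S_s}|\ge2^{-5mk}|y|\quad\text{for all }y\in Y_k, \tag{6.4b}$$

and let $s_k=L$ if there is none. The next lemma shows that the terms of $p$ beyond depth $s_k$ are still hidden. Throughout we assume $k\le L/1000$. We write $O^*(\gamma)$ for a quantity bounded in absolute value by $2^{Cm^2}\gamma$, with $C$ an absolute constant.

Condition on $h$, on the record of $k$ queries, and on $j_1,\dots,j_s$, where these are such that $s_k=s<L$. Write $Z=Z_k$ and $Y=Y_k$. The *tail* is the sequence $(j_t,\theta_t)_{t>s}$, and we put

$$v=\sum_{t>s}\gamma^t\theta_te_{j_t}.$$

Let $w=\pi_{Z^\perp}e_1$ and $\rho=|w|\ge\gamma^s$.

By (6.4b), $\pi_Y$ maps the vectors supported on $S_s$ onto $Y$. For $u\in\mathbb R^m$, let $C_0u$ be the shortest vector supported on $S_s$ with $u+C_0u\perp Y$. The map $C_0$ is linear and vanishes on $Y^\perp$, and $\|C_0\|\le2^{5mk}$. Put $E=I+C_0$.

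Define

$$H^0=H+\rho^{-2}(Ev)w^T. \tag{6.5}$$

Define $\theta^0\in\mathbb R^s$ by

$$\sum_{t\le s}\gamma^t(\theta_t-\theta_t^0)e_{j_t}=C_0v ,$$

where $\theta_t^0=\theta_t$ unless $t$ is the first occurrence of the index $j_t$. Then $H^0$ lies in the fiber of the record, because $Ev\perp Y$ and $w\perp Z$. Moreover

$$He_1+p=H^0e_1+\sum_{t\le s}\gamma^t\theta_t^0e_{j_t}, \tag{6.6}$$

$$\|H-H^0\|=O^*(\gamma),\qquad |\theta_t-\theta_t^0|=O^*(\gamma)\quad(t\le s). \tag{6.7}$$

Call $(H^0,\theta^0)$ *good* if $H^0$ is regular and all $|\theta^0_t|\le1-\frac12m^{-2}$. By (6.7), it is good whenever $\mathcal E$ occurs.

**Lemma 6.3.** *Conditioned further on a good value of $(H^0,\theta^0)$, the law of the tail has density at most $2$ with respect to its original law.*

*Proof.* Apply Corollary 3.2 to the conditional law given $h$, with $\omega=(j_t,\theta_t)_{t\le L}$. Take as reference measure the product of the original law of the tail, Lebesgue measure in $(\theta_1,\dots,\theta_s)$, and Lebesgue measure on the fiber. The conditional density is proportional to

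$$\varphi(H)\,|g_1(H)\cdots g_k(H)|\cdot\mathbf 1\Big\{\max_{t\le s}|\theta_t|\le1\Big\}\cdot\mathbf 1\Big\{\max_j|(h-He_1-p)_j|\le\gamma^{L+1}\Big\},$$

where $\varphi$ is the Gaussian density.

For a fixed tail, passing to $(H^0,\theta^0)$ is a translation, so it preserves the reference measure. It therefore suffices to show that for fixed good $(H^0,\theta^0)$ the displayed expression varies with the tail by at most a factor $2$.

The second indicator is constant by (6.6). By (6.7), the first indicator equals $1$, and $\varphi(H)/\varphi(H^0)=1+O^*(\gamma)$. Finally, consider the line through $H^0$ and $H$, whose direction has rank one. On it each $g_r$ has degree at most two. By Lemma 6.2(ii) it has no complex zero within distance $4^{-m}$ of $H^0$. Hence $g_r(H)/g_r(H^0)=1+O^*(\gamma)$. ■

**Lemma 6.4.** *Fix a good $(H^0,\theta^0)$, draw the tail from its original law, and define $H$ by (6.5). Then $\mathbb E(s_{k+1}-s)\le12$.*

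*Proof.* The next query $(D,f)$ does not depend on the tail. Put

$$W=D^{-1},\qquad \Sigma=\big((H^0)^TWH^0\big)^{-1},\qquad N=\Sigma(H^0)^TW,\qquad \Pi=W(I-H^0N).$$

The range of $\Pi$ lies in $V^0=\ker(H^0)^T$, and so does $Y$. By (6.5), the solution $(\zeta,y)$ of the query satisfies

$$Dy+H^0\zeta=f+\tau Ev,\qquad (H^0)^Ty=\tau'w,$$

where $\tau=\langle w,\zeta\rangle/\rho^2$ and $\tau'=\langle Ev,y\rangle/\rho^2$. Therefore

$$\zeta=Nf+\tau NEv-\tau'\Sigma w, \tag{6.8a}$$

$$y=\Pi f+\tau\Pi Ev+\tau'N^Tw. \tag{6.8b}$$

We define waiting times $t_0,\dots,t_3$, extending $(j_t)$ to an infinite independent sequence for this purpose. We shall show that

$$s_{k+1}\le\max(t_0+1,t_3) \tag{6.9}$$

outside an event of probability $2m^{-2}$. This is trivial if the right side is at least $L$, so we consider only the opposite case.

*Step 1: condition (6.4a).* Let $F\subseteq\mathbb R^d$ be spanned by $Z$, $e_1$, $Nf$, $\Sigma w$ and the vectors $Ne_j$ for $j\in S_s$. Then $\dim F^\perp\ge m/4$.

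Since $NH^0=I$, the matrix $\pi_{F^\perp}N$ has at least $m/4$ singular values that are at least $1/(2m)$. Hence at least $m/4$ of its columns have norm at least $m^{-2}$. Otherwise it would be within $m^{-3/2}$ of a matrix of rank less than $m/4$.

Let $t_0$ be the first $t>s$ for which $j_t$ indexes such a column. Then $\mathbb E(t_0-s)\le4$. Using only the randomness of $\theta_{t_0}$, we get

$$\eta:=|\pi_{F^\perp}Nv|\ge\gamma^{t_0}m^{-4}$$

except with probability $m^{-2}$.

Let $r=e_1-\zeta_0-a\zeta$ with $\zeta_0\in Z$ and $a\in\mathbb R$. Then $\langle w,r\rangle=\rho^2(1-a\tau)$, and $|\pi_{F^\perp}r|=|a\tau|\eta$ by (6.8a). So $|r|\ge\frac12\min(\rho,\eta)$. Thus (6.4a) holds after $k+1$ queries at every depth greater than $t_0$.

*Step 2: locating the new vector $y$.* Put $Y'=Y+\mathbb R\,\Pi f$ and $\Lambda=\pi_{Y'^\perp}\Pi E$. The matrix $\Pi$ is symmetric and $C_0^T$ has range in $Y$. So the rows of $\Lambda$ lie in $V^0$, and there is a unit vector $u\in V^0$ with

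$$|\Lambda x|\ge\|\Lambda\|\,|\langle u,x\rangle|\quad\text{for all }x .$$

Let $t_1$ be the first $t>s$ with $|u_{j_t}|\ge4^{-m}$. By Lemma 6.2(iii), $\mathbb E(t_1-s)\le2$. Let $v'$ be the part of $v$ with $t\le t_1$. Except with probability $m^{-2}$ we have $|\langle u,v'\rangle|\ge\gamma^{t_1}4^{-m}m^{-2}$. Since $|v-v'|\le2\gamma^{t_1+1}$, it follows that

$$|\Lambda(v-v')|\le O^*(\gamma)\,|\Lambda v| .$$

Put $Y''=Y'+\mathbb R\,\Lambda v'\subseteq V^0$, and let $\bar y=\Pi f+\tau\Pi Ev$. Then $\bar y-\tau\Lambda v\in Y'$, so

$$\operatorname{dist}(\bar y,Y'')\le O^*(\gamma)\,|\tau\Lambda v|=O^*(\gamma)\operatorname{dist}(\bar y,Y').$$

Because $Ev\perp Y$, (6.8b) and Lemma 6.2(i) give $|y-\bar y|\le O^*(\gamma)\operatorname{dist}(y,Y)$. Consequently $\operatorname{dist}(y,Y'')\le O^*(\gamma)\operatorname{dist}(y,Y)$. So every unit vector of $Y_{k+1}=Y+\mathbb Ry$ lies within $O^*(\gamma)$ of $Y''$. Note that $Y''$ depends only on the part of the tail with $t\le t_1$.

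*Step 3: condition (6.4b).* Suppose $Y^{(1)}\subset Y^{(2)}\subseteq V^0$ differ by one dimension, and $|x_S|\ge\beta|x|$ on $Y^{(1)}$, with $0<\beta\le1$. Choose a unit vector $x^*\in Y^{(2)}$ whose restriction to $S$ is orthogonal to the restrictions of all vectors of $Y^{(1)}$. Then $x^*\notin Y^{(1)}$.

Let $j$ satisfy $|x^*_j|\ge4^{-m}$. For $x=x'+ax^*$ with $x'\in Y^{(1)}$ we have $|x_S|\ge\beta|x'|$ and $|x_j|\ge4^{-m}|a|-|x'|$. Hence

$$|x_{S\cup\{j\}}|\ge\tfrac13\,4^{-m}\beta\,|x|\quad\text{on }Y^{(2)}.$$

By Lemma 6.2(iii), at least half of all indices $j$ qualify.

Use this at most twice to pass from $Y$ to $Y''$, each time waiting for a qualifying index $j_t$. This defines times $t_1\le t_2\le t_3$ with $\mathbb E(t_3-t_1)\le4$, and on $Y''$

$$|x_{S_{t_3}}|\ge\tfrac19\,2^{-4m}\,2^{-5mk}|x|\ge2\cdot2^{-5m(k+1)}|x| .$$

By Step 2, (6.4b) holds after $k+1$ queries at every depth at least $t_3$.

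This proves (6.9). Therefore $\mathbb E(s_{k+1}-s)\le5+6+2Lm^{-2}\le12$. ■

*Proof of Theorem 2.2.* Let the algorithm make $q=\lfloor L/1000\rfloor$ queries. Lemmas 6.3 and 6.4 give

$$\mathbb E\big[(s_{k+1}-s_k)\mathbf 1_{\mathcal E}\big]\le24 .$$

By Markov's inequality, the probability that $\mathcal E$ occurs and $s_q>L/2$ is at most $0.048$.

Now suppose $s_q=s\le L/2$, and condition as in Lemma 6.3. The output $y$ is then fixed, and $p_j=v_j$ for $j\notin S_s$. Under the original law of the tail, each $j_t$ falls outside $S_{t-1}$ with conditional probability at least $7/8$. So the size of $S_L\setminus S_s$ tends to infinity in probability.

Given the indices, the numbers $v_j$ for $j\in S_L\setminus S_s$ are independent and symmetric. Each has absolute value at most $3m\gamma^{L+1}$ with probability at most $3m\gamma$. So each satisfies the inequality of Lemma 6.1 with probability at most $\frac12+3m\gamma$, and all of them do so with probability $o(1)$. By Lemma 6.3 the same holds under the true conditional law.

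The success probability is therefore at most $0.048+o(1)$, uniformly over algorithms. ■

## Appendix A. Proof of Lemma 3.3

A positive polynomial of degree at most two is a sum of squares of affine functions. Hence $g=\sum_\psi\psi^2$, where each $\psi$ is a product of at most $T$ affine functions $l_s$. We write $\mathbb E_0$ for expectation under standard Gaussian measure.

*Proof of* (i). For $u\in E$ we have

$$\psi(z+u)\psi(z-u)=\psi(z)^2\prod_s\big(1-(\partial_ul_s/l_s)^2\big),$$

$$\psi^2\sum_s(\partial_ul_s/l_s)^2=(\partial_u\psi)^2-\psi\,\partial_u^2\psi\ \ge0 .$$

Also $\prod|1-x_s|\ge1-\sum x_s$ for $x_s\ge0$. By the Cauchy–Schwarz inequality,

$$\sqrt{g(z+u)g(z-u)}\ \ge\ \sum_\psi|\psi(z+u)\psi(z-u)|\ \ge\ g(z)-\sum_\psi\big((\partial_u\psi)^2-\psi\,\partial_u^2\psi\big).$$

Sum over $u=u_j$ and use $\sum u_ju_j^T=\beta^2I$. It then suffices to prove, in orthonormal coordinates, that

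$$\sum_k\mathbb E_0\big[(\partial_k\psi)^2-\psi\,\partial_k^2\psi\big]\le3T\,\mathbb E_0\psi^2. \tag{A.1}$$

Choose the coordinates so that $\psi$ depends on at most $T$ of them, and sum only over these. The Hermite expansion gives $\sum_k\mathbb E_0(\partial_k\psi)^2\le T\,\mathbb E_0\psi^2$. The adjoint $\partial_k^*=z_k-\partial_k$ satisfies

$$\mathbb E_0(\partial_k^*\psi)^2=\mathbb E_0(\partial_k\psi)^2+\mathbb E_0\psi^2 ,$$

so $\sum_k\mathbb E_0(\partial_k^*\psi)^2\le2T\,\mathbb E_0\psi^2$. Therefore

$$\Big|\sum_k\mathbb E_0[\psi\,\partial_k^2\psi]\Big|=\Big|\sum_k\mathbb E_0[\partial_k^*\psi\;\partial_k\psi]\Big|\le\sqrt2\,T\,\mathbb E_0\psi^2,$$

and (A.1) follows. ■

*Proof of* (ii). Replace $N$ by $\pi_{R^\perp}N$, and put $v^{(j)}=N(z\pm u_j)$. The sum to be bounded equals

$$\dim R+\sum_j\mathbb E\,\frac{(v^{(j)}_j)^2}{|v^{(j)}|^2},$$

where $0/0$ is read as $0$. Let $r=70T$. If $N$ has rank at most $r$, the second term is at most $\sum_j|\pi_{\operatorname{range}N}\,e_j|^2\le r$, and we are done.

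Otherwise let $d_1\ge d_2\ge\cdots$ be the singular values of $N$. Write $N=N_1+N_2$, where $N_1$ carries the first $r$ of them. Put $w_k=\min(d_k,d_r)^2$ and $S=\sum_k w_k$. Then $w_k\le S/r$, and

$$\sum_j|N_2u_j|^2=\beta^2\sum_{k>r}d_k^2\le\delta^2S. \tag{A.2}$$

In the basis of right singular vectors, $|N(z+u)|^2\ge\sum_k w_k(z+u)_k^2$. So for every $u\in E$ and $\mu>0$,

$$\mathbb E_0\,e^{-\mu|N(z+u)|^2}\le\prod_k(1+2\mu w_k)^{-1/2}\le e^{-\mu S+\mu^2S^2/r}.$$

Taking $\mu=r/(4S)$ shows that the event $\mathcal B_j=\{|v^{(j)}|^2\le S/2\}$ has standard Gaussian measure at most $e^{-r/16}$.

Gaussian hypercontractivity ([J], Chapter 5) states that $\mathbb E_0\psi^4\le9^T(\mathbb E_0\psi^2)^2$ for polynomials of degree at most $T$. By the Cauchy–Schwarz inequality, the tilted probability of $\mathcal B_j$ is therefore at most $3^Te^{-r/32}\le e^{-T}$.

For fixed $z$, let $F=\operatorname{range}N_1+\mathbb R\,Nz$. This subspace does not depend on $j$, has dimension at most $r+1$, and lies within distance $|N_2u_j|$ of $v^{(j)}$. Hence

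$$|v^{(j)}_j|\le|\pi_Fe_j|\,|v^{(j)}|+|N_2u_j| .$$

Outside $\mathcal B_j$ this gives

$$\frac{(v^{(j)}_j)^2}{|v^{(j)}|^2}\le2|\pi_Fe_j|^2+\frac{4|N_2u_j|^2}{S}.$$

On $\mathcal B_j$ the ratio is at most $1$. Summing over $j$ and using (A.2), we obtain the bound

$$T+2(r+1)+4\delta^2+be^{-T}\le143T+4\delta^2+be^{-T}.\quad■$$
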